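# ONE SYMMETRY SUFFICES: SIMPLIFYING THE DESCENT ANALYSIS OF MODEL-HETEROGENEITY FEDERATED LEARNING VIA AGGREGATION WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneity federated learning (FL), each client trains a masked submodel, and the server averages each parameter over the sampled clients that hold it. The main theorem of the FedMAP paper bounds the progress of one such round in terms of the mismatch between the masks in use and the optimal ones. Its proof uses a binomial-sum lemma and two estimates imported from SCAFFOLD. We give a self-contained proof in three short steps, with no binomial sum, second-moment computation or step-size restriction. The original statement uses one symbol for two different gradients. We prove it with the meanings its own proof gives them, and halve its mismatch term. Examples show that (i) the statement is false in general if the symbol has a single meaning, and (ii) our remainder is optimal within a factor of two in the worst case.

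## 1 INTRODUCTION

Federated learning (McMahan et al., 2017) trains a shared model on data spread over many devices. When some devices cannot hold the whole model, each can train a submodel, and the server can merge the results by partial averaging (Diao et al., 2021; Alam et al., 2022). The FedMAP paper (Anonymous, n.d.) asks how the choice of submodels affects training. Its Theorem 3.3 says that a round decreases the loss of the optimal architecture, up to a second-order remainder and a penalty for using other masks.

The difficulty is that the number of sampled clients holding a parameter is random, so the update has a random denominator in every coordinate. The original proof sums over the values of this denominator to find the mean of the aggregate, and bounds its second moment in the same way (Lemma C.1 there). It then appeals twice to Karimireddy et al. (2020), for the local drift and for the length of the server step. Moreover, that lemma assumes that clients participate independently, whereas the theorem's server learning rate is designed for a sample of fixed size.

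We avoid the distribution of the denominator by looking only at the *sum* of the weights that the server gives to the holders of a parameter. The denominator cancels in this sum. The sum has mean one, which determines the mean of each weight by symmetry. It is also bounded, which controls both error terms for every sample of clients. The only average over clients left to compute is that of a linear expression.

**Contribution.** This paper provides the following:

- A complete proof of the descent theorem, for every local learning rate and with explicit constants (Appendix A). Its only outside ingredient is the first-order Taylor bound.
- The convergence rate for fixed masks, for both notions of gradient.
- The exact coverage thresholds under which the single-meaning readings of the original notation are true, and a lower bound on the remainder. The main proof does not depend on these results.

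## 2 RELATED WORKS

**Convergence of Submodel Training.** The FedMAP paper is the closest work and contains the only earlier proof of this inequality that we know. Its binomial-sum lemma also appears as Lemma B.1 of Wu et al. (2023). Zhou et al. (2023) analyze partial averaging under full participation, and Wu et al. (2024) treat partial participation, with a bound reused by Afzal et al. (2026). These results concern the unmasked loss and need a further assumption on the masking error. Deng et al. (2025) study masked objectives, but their server divides by the total number of clients, so no random denominator arises.

**Client Sampling.** Finding the mean of a sample average by symmetry is a classical device of survey sampling, where the holders of a parameter would be called a subpopulation (Cochran, 1977, Chapter 2). Yang et al. (2021, Lemma 1) use the device for FL without masks, and Fraboni et al. (2021) describe client sampling through random aggregation weights. We apply these ideas coordinate by coordinate.

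**Local Updates and Biased Gradients.** Bounding the drift by the total length of the local steps is standard under bounded gradients (Stich, 2019; Yu et al., 2019). So is completing the square for a biased direction (Ajalloeian & Stich, 2020). Ding et al. (2022) view submodel averaging as preconditioning, which is the relation in Eq. (2) below. We claim none of these devices as new. The simplification lies in showing that they suffice once the weights are summed.

## 3 PRELIMINARY AND THEORETICAL ANALYSIS ON PARTIAL AVERAGING

There are $N$ clients with differentiable losses $F_i:\mathbb R^d\to\mathbb R$. Client $i$ has a capacity $\gamma_i\in[0,1]$ and a mask $\mathcal M_i\in\{0,1\}^d$ with at most $\gamma_i d$ ones. The objective and the masked client gradients are

$$F(x,\mathcal M)=\frac1N\sum_{i\in[N]}F_i(x\odot\mathcal M_i),\qquad g_i(x,\mathcal M)=\nabla F_i(x\odot\mathcal M_i)\odot\mathcal M_i. \tag{1}$$

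Let $F_*=F(x_*,\mathcal M_*)$ be the global minimum. Norms are Euclidean unless stated otherwise.

Client $i$ *holds* coordinate $j$ if $\mathcal M_{ij}=1$, and $N_j(\mathcal M)$ counts the holders. For a set $\mathcal A$ of clients and vectors $z_i\in\mathbb R^d$, coordinate $j$ of $\mathrm{Agg}_{i\in\mathcal A}(z_i)$ is the average of $z_{ij}$ over the holders of $j$ in $\mathcal A$. It is zero if there are none. We distinguish the *true gradient* $\nabla F=\frac1N\sum_i g_i$ from the *aggregated gradient* $\bar\nabla F=\mathrm{Agg}_{i\in[N]}(g_i)$. They satisfy

$$\nabla F(x,\mathcal M)_j=\frac{N_j(\mathcal M)}{N}\,\bar\nabla F(x,\mathcal M)_j. \tag{2}$$

**Case study: Two gradients.** Take $N=3$, $d=1$, $F_i=\sin$ and capacities $(1,0,0)$. The unique optimal mask is $\mathcal M_*=(1,0,0)$, and $F(x,\mathcal M_*)=\frac13\sin x$. At $x=0$ we have $\nabla F=\frac13$ and $\bar\nabla F=1$. The step $-\eta\bar\nabla F$ lowers the loss by $\frac13\sin\eta$, which falls short of $\frac\eta2\|\bar\nabla F\|^2$ at first order. The two gradients are therefore not interchangeable in a descent inequality.

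**Partial Averaging.** Round $t$ starts from the global model $\tilde x_t$ and masks $\mathcal M^t$, which may be random.

- **Sampling:** The server draws a uniformly random set $\mathcal A\subseteq[N]$ of size $A\ge1$, independently of the masks and the past.
- **Local Model Training:** Client $i\in\mathcal A$ sets $x^{(i)}_{t,0}=\tilde x_t$ and computes $x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\eta\, g_i(x^{(i)}_{t,k},\mathcal M^t)$ for $0\le k<K$. It returns $\Delta_i=\tilde x_t-x^{(i)}_{t,K}$.
- **Global Model Aggregation:** The new model is $\tilde x_{t+1}=\tilde x_t-\eta_s\odot\mathrm{Agg}_{i\in\mathcal A}(\Delta_i)$.

The sign of $\Delta_i$ follows Algorithm 3 and Appendix C of the FedMAP paper; its Section 3 misprints it. We use that paper's two assumptions, for all clients $i$, masks $m\in\{0,1\}^d$ and points $x,y\in\mathbb R^d$.

**Assumption 3.1 (Masked smoothness).** $\|\nabla F_i(x\odot m)-\nabla F_i(y\odot m)\|\le L\|(x-y)\odot m\|$.

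**Assumption 3.2 (Masked bounded gradient).** $\|\nabla F_i(x\odot m)\|\le G$.

In statements about one round, expectations are conditional on the earlier rounds.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Write $N_j=N_j(\mathcal M^t)$ and set*

$$(\eta_s)_j=\frac{\binom NA}{\binom NA-\binom{N-N_j}{A}}, \tag{3}$$

*leaving coordinates with $N_j=0$ unchanged. Put*

$$a=\nabla F(\tilde x_t,\mathcal M_*),\qquad b=\bar\nabla F(\tilde x_t,\mathcal M^t),\qquad R=\frac{LN^2}{A}\,\eta^2K^2G^2.$$

*Then, for every $\eta>0$,*

$$\mathbb E F(\tilde x_{t+1},\mathcal M_*)\le F(\tilde x_t,\mathcal M_*)-\eta K\,\mathbb E_{\mathcal M^t}\langle a,b\rangle+R, \tag{4}$$

*and consequently*

$$\mathbb E F(\tilde x_{t+1},\mathcal M_*)\le F(\tilde x_t,\mathcal M_*)-\frac{\eta K}{2}\|a\|^2+R+\frac{\eta K}{2}\,\mathbb E_{\mathcal M^t}\big\|(b-a)\odot\mathbf 1_{\{a\ne0\}}\big\|^2. \tag{5}$$

The indicator is taken coordinatewise. The proof is in Appendix A. Summing Eq. (4) over the rounds gives the convergence rate (Appendix B).

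**Corollary 3.4.** *In the setting of Theorem 3.3, let $\mathcal M^t=\mathcal M_*$ for all $t$ and $\eta=1/(K\sqrt T)$. With $B=F(\tilde x_0,\mathcal M_*)-F_*+LN^2G^2/A$,*

$$\min_{0\le t<T}\mathbb E\|\nabla F(\tilde x_t,\mathcal M_*)\|^2\le\frac{B}{\sqrt T},\qquad \min_{0\le t<T}\mathbb E\|\bar\nabla F(\tilde x_t,\mathcal M_*)\|^2\le\frac{NB}{\sqrt T}.$$

**Remark 3.5.** The FedMAP paper writes $\nabla F$ for both gradients. In its proof, the gradient at $\mathcal M_*$ enters through the smoothness inequality (its Eq. (22)), so it is $a$. The gradient at $\mathcal M^t$ enters as the mean update direction (its Eqs. (28)–(29)), so it is $b$. With these meanings, Eq. (5) is its Theorem 3.3, with an explicit $O(\eta^2K^2G^2)$ term, no smallness condition on $\eta$, and mismatch coefficient $\eta K/2$ in place of the stated $\eta K$.

Its Section 3, however, introduces the symbol as the aggregated gradient. If that meaning is used in both places, the statement is false. The case study is a counterexample, since it is a round with $K=1$, $A=N$ and $\mathcal M^t=\mathcal M_*$.

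## 4 SHARPNESS: THE SCOPE OF THE DESCENT BOUND

### 4.1 OTHER READINGS OF THE GRADIENT

The original inequality has the form

$$\mathbb E F(\tilde x_{t+1},\mathcal M_*)\le F(\tilde x_t,\mathcal M_*)-\frac{\eta K}{2}\|u\|^2+C\eta^2K^2G^2+\eta K\,\mathbb E_{\mathcal M^t}\big\|(v-u)\odot\mathbf 1_{\{u\ne0\}}\big\|^2, \tag{6}$$

where $u$ is a gradient at $(\tilde x_t,\mathcal M_*)$ and $v$ is a gradient at $(\tilde x_t,\mathcal M^t)$. Eq. (4) also settles the readings in which both are of the same kind. The proofs for this section are in Appendix C.

**Proposition 4.1.** *In the setting of Theorem 3.3, Eq. (6) holds with $C=LN^2/A$ in each of these cases:*

1. *Both gradients are aggregated, and $\|z\|^2$ is replaced by $\sum_j \frac{N_j(\mathcal M_*)}{N}z_j^2$.*
2. *Both are aggregated, and every nonzero $N_j(\mathcal M_*)/N$ is at least $2-\sqrt2$.*
3. *Both are true gradients, and almost surely every nonzero $N_j(\mathcal M^t)/N$ is at least $1-1/\sqrt2$.*

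*The thresholds in cases 2 and 3 are exact. For every positive ratio $n/N$ below the threshold, there is an instance with smallest ratio $n/N$ on which, whatever $C$ is, Eq. (6) fails for all sufficiently small $\eta$.*

### 4.2 SIZE OF THE REMAINDER

The original statement leaves $C$ unspecified. Under every reading, the factor $LN^2/A$ is unavoidable.

**Proposition 4.2.** *Let $L,G>0$, $N\ge2$ and $1\le A\le N$. There is an instance of Theorem 3.3 with $K=1$ in which both gradients at $(\tilde x_t,\mathcal M_*)$ vanish and, as $\eta\to0$,*

$$\mathbb EF(\tilde x_{t+1},\mathcal M_*)-F(\tilde x_t,\mathcal M_*)=\big(\tfrac12+o(1)\big)R.$$

## 5 CONCLUSION

The descent theorem for partial averaging follows from three properties of the weights given to the holders of a parameter. They have equal means, their sum has mean one, and their sum is at most $N/A$. These properties replace the moment computations of the original proof, and the triangle inequality replaces its imported estimates. The resulting bound holds for every learning rate and has a remainder of the optimal worst-case order.

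## A PROOF OF THEOREM 3.3

Fix $x=\tilde x_t$ and $\mathcal M^t$, and write $f=F(\cdot,\mathcal M_*)$ and $g_i=g_i(\cdot,\mathcal M^t)$. Masking and averaging preserve the bounds in the assumptions, so $g_i$ and $\nabla f$ are $L$-Lipschitz and bounded in norm by $G$. The server applies the linear map $W(z)=\eta_s\odot\mathrm{Agg}_{i\in\mathcal A}(z_i)$, so that $\tilde x_{t+1}=x-W(\Delta)$. Put $\kappa=N/\sqrt A\ge1$.

**Step 1: Sum the weights.** Consider a coordinate $j$ with $N_j\ge1$; the other coordinates of $W$ are zero. By Eq. (3), $p=1/(\eta_s)_j$ is the probability that some holder of $j$ is sampled. In particular $p\ge A/N$.

The entry $W(z)_j$ is a weighted sum of the holders' entries $z_{ij}$, with nonnegative weights that vanish outside $\mathcal A$. The weights sum to $1/p$ with probability $p$, and to $0$ otherwise, so their sum has mean $1$. Permuting the holders preserves the law of $\mathcal A$, so each weight has mean $1/N_j$. The sum is also at most $N/A$, so

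$$W(z)_j^2\le (N/A)^2\max_{i\in\mathcal A}z_{ij}^2\le (N/A)^2\sum_{i\in\mathcal A}z_{ij}^2.$$

Collecting the coordinates and using $|\mathcal A|=A$, we obtain

$$\mathbb E_{\mathcal A}W(z)=\mathrm{Agg}_{i\in[N]}(z_i)\ \text{ for fixed } z,\qquad \|W(z)\|\le\kappa\max_{i\in\mathcal A}\|z_i\|\ \text{ for all } z \text{ and } \mathcal A. \tag{7}$$

**Step 2: Freeze the gradients at $x$.** Each local step has length at most $\eta G$. After $k$ steps the local gradient has therefore changed by at most $Lk\eta G$. Summing over $0\le k<K$ gives

$$\|\Delta_i\|\le\eta KG,\qquad \Delta_i=\eta K g_i(x)+\varepsilon_i\ \text{ with }\ \|\varepsilon_i\|\le\tfrac12L\eta^2K^2G. \tag{8}$$

Integrating $\nabla f$ along a segment gives the Taylor bound $f(x+h)\le f(x)+\langle a,h\rangle+\frac L2\|h\|^2$. Take $h=-W(\Delta)$ and write $g(x)=(g_i(x))_{i\in[N]}$. By $\|a\|\le G$ and Eqs. (7)–(8), every sample $\mathcal A$ satisfies

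$$\begin{aligned}
f(\tilde x_{t+1})-f(x)&\le-\eta K\langle a,W(g(x))\rangle+G\|W(\varepsilon)\|+\tfrac L2\|W(\Delta)\|^2\\
&\le-\eta K\langle a,W(g(x))\rangle+\tfrac12(\kappa+\kappa^2)L\eta^2K^2G^2.
\end{aligned}$$

The last term is at most $R$, because $\kappa\le\kappa^2=N^2/A$.

**Step 3: Average.** By Eq. (7), $\mathbb E_{\mathcal A}W(g(x))=b$. Averaging over $\mathcal A$ and then over $\mathcal M^t$ proves Eq. (4). Finally,

$$-2a_jb_j\le-a_j^2+(b_j-a_j)^2\,\mathbf 1_{\{a_j\ne0\}}, \tag{9}$$

since both sides vanish when $a_j=0$, and otherwise the right side exceeds the left by $b_j^2$. Summing over $j$ and substituting in Eq. (4) proves Eq. (5). $\square$

## B PROOF OF COROLLARY 3.4

Let $a_t,b_t$ be the vectors $a,b$ of round $t$. Take total expectations in Eq. (4) and sum over $0\le t<T$. Since $F\ge F_*$ and $\eta K=T^{-1/2}$,

$$\frac1T\sum_{t<T}\mathbb E\langle a_t,b_t\rangle\le \frac B{\sqrt T}.$$

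Because $\mathcal M^t=\mathcal M_*$, Eq. (2) gives $a_{t,j}=(N_j/N)\,b_{t,j}$, and $1/N\le N_j/N\le1$ wherever $b_{t,j}\neq0$. Hence $\langle a_t,b_t\rangle\ge\max\{\|a_t\|^2,\|b_t\|^2/N\}$, which yields both bounds. $\square$

## C PROOFS OF PROPOSITIONS 4.1 AND 4.2

**Proof of Proposition 4.1.** By Eq. (2), $a_jb_j=\lambda_ju_jv_j$. Here $\lambda_j=N_j(\mathcal M_*)/N$ in cases 1 and 2. In case 3, $\lambda_j=N/N_j(\mathcal M^t)$, and we take $\lambda_j=1$ if that count is zero. Coordinates with $u_j=0$ contribute to neither Eq. (4) nor Eq. (6).

For case 1, apply Eq. (9) to $(u_j,v_j)$, multiply by $\lambda_j$, sum over $j$ and use Eq. (4).

For cases 2 and 3, put $\mu_j=1-\lambda_j/2$. Expanding the squares verifies the identity

$$-\lambda_ju_jv_j-\Big[-\tfrac12u_j^2+(v_j-u_j)^2\Big]=\big(\mu_j^2-\tfrac12\big)u_j^2-(v_j-\mu_ju_j)^2. \tag{10}$$

Whenever $u_j\ne0$, the hypotheses give $2-\sqrt2\le\lambda_j\le2+\sqrt2$, that is, $\mu_j^2\le\frac12$. The right side of Eq. (10) is then nonpositive, so Eq. (4) implies Eq. (6).

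For exactness, take $d=2$, $K=1$, $A=N$, all capacities equal to $1$, and

$$F_i(y)=1-\cos\big(y_1+\theta(1-\cos y_2)\big),\qquad \tilde x_t=(s,\pi).$$

The first and second derivatives are bounded, so both assumptions hold. Since $F_i\ge0=F_i(0)$, every mask is optimal together with $x_*=0$.

Let $(n_*,n')=(n,1)$ in case 2 and $(n_*,n')=(N,n)$ in case 3. Set $(\mathcal M_*)_i=(\mathbf 1_{\{i\le n_*\}},1)$. Set $\mathcal M^t_i=(1,0)$ for $i\le n'$ and $\mathcal M^t_i=(0,1)$ otherwise. The smallest relevant ratio is $n/N$, and

$$\bar\nabla F(\tilde x_t,\mathcal M_*)=(\sin(s+2\theta),0),\qquad \bar\nabla F(\tilde x_t,\mathcal M^t)=(\sin s,0).$$

The two sines can be prescribed independently in $[-1,1]$. We can therefore choose $s$ and $\theta$ so that $u_1$ is small and nonzero and $v_1=\mu_1u_1$.

The update is $\tilde x_{t+1}=\tilde x_t-\eta b$, so the loss changes by $-\eta\lambda_1u_1v_1+O(\eta^2)$. By Eq. (10), the left side of Eq. (6) minus the right side equals $\eta(\mu_1^2-\frac12)u_1^2+O(\eta^2)$. Below the threshold we have $\mu_1^2>\frac12$, so this is positive for all sufficiently small $\eta$. $\square$

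**Proof of Proposition 4.2.** Take $d=N$, all capacities equal to $1$, and $r=\pi G/L$. Define

$$\varphi(z)=-\frac{G^2}{L}\Big(1+\cos\frac{L\|z\|}{G}\Big)\ \text{ for }\|z\|\le r,\qquad \varphi(z)=0\ \text{ otherwise}.$$

Write $\tau=L\|z\|/G$. Inside the ball the gradient is $G\sin\tau\cdot z/\|z\|$, and the Hessian has eigenvalues $L\cos\tau$ and $L\sin\tau/\tau$, all extended by continuity at $0$. The gradient vanishes on the boundary.

Let $e_1,\dots,e_N$ be the standard basis, $c_0=3r\mathbf 1$ and $c_\ell=\frac72re_\ell$. Give every client the loss $\sum_{\ell=0}^N\varphi(y-c_\ell)$. The balls of radius $r$ around these centers are disjoint. The gradient of this loss is thus continuous, bounded by $G$, and piecewise $L$-Lipschitz along every segment, so both assumptions hold.

The point $\tilde x_t=c_0$ with all-ones masks $\mathcal M_*$ is a global minimizer, and both gradients vanish there. Now let $\mathcal M^t_i=e_i$. Then $g_i(\tilde x_t,\mathcal M^t)=-Ge_i$ and $(\eta_s)_j=N/A$. For every sample, the server step $\frac NA\eta G\sum_{i\in\mathcal A}e_i$ has length $\eta GN/\sqrt A$. For small $\eta$, the loss therefore increases by

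$$\frac{G^2}{L}\Big(1-\cos\frac{L\eta N}{\sqrt A}\Big)=\big(\tfrac12+o(1)\big)\frac{LN^2}{A}\eta^2G^2.\qquad\square$$
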